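# Hidden Quantum Correlations from Random Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer with a bounded number of gates may be unable to recover the entanglement that a state contains. Yángüez, Avidan, Kochanowski and Hahn quantified this by separating the conditional min-entropy from its computational version on polynomially many copies. They did so for pure states, for mixed states and, assuming the hardness of Learning With Errors, for efficiently preparable states. We derive all of these separations from one elementary inequality. Our pure state is a Hadamard matrix with random row and column phases, and our mixed state adds white noise to it. The proof consists of a row sum, Markov's inequality with a union bound, and the binomial theorem. It also gives a larger pure-state gap, a negligible error for efficiently preparable mixed states, and needs no cryptographic assumption. As in the original theorems, the entropies are unsmoothed, and the efficient ensembles are chosen after the polynomial bounds on gates and copies have been fixed.

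## I. Correlations beyond the reach of small circuits

The conditional min-entropy $H_{\min}(A|B)$ measures how well the holder of $B$ can turn a shared state into a maximally entangled one [2]. The best channel for this task may need far more gates than the holder has. Limiting the number of gates gives the computational min-entropy $H^c_{\min}(A|B)$ of Avidan, Hahn, Renes and Arnon [3]. The difference between the two entropies measures what the limit costs.

The main result of Yángüez, Avidan, Kochanowski and Hahn [1] is that this difference can be almost maximal, even for joint operations on $k\in\mathrm{poly}(n)$ copies. Let $A$ and $B$ have $n_A=n/2$ qubits each, and let $m=\omega(\log n)$ with $m=o(n)$. They find pure states whose $k$-th tensor powers satisfy

$$H_{\min}=-k\,(n_A-O(1)),\qquad H^c_{\min}\ge -km, \tag{I.1}$$

and mixed states whose $k$-th tensor powers satisfy

$$H_{\min}\le -k\,(n_A-m)+\mathrm{negl}(n),\qquad H^c_{\min}\ge k\,n_A-\mathrm{negl}(n) \tag{I.2}$$

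[1, Theorems III.1 and III.2]. Under a subexponential Learning With Errors (LWE) assumption, they obtain efficiently generated ensembles with the same properties for each fixed polynomial gate budget. The last error term then becomes $O(n^{-c})$, for any chosen $c>0$ [1, Theorems III.3, E.10 and E.12].

Their proofs, the only ones we know of, treat the four cases separately. They use Haar moments and a permutation expansion for random mixed states. Showing that the states are entangled takes the Marchenko–Pastur law, a bound on generic entanglement, a moment recurrence and the variance of the purity. Efficiency comes from a chain of reductions from LWE through pseudorandom generators and functions to scalable pseudorandom states.

We prove all four cases together with none of these tools. Three observations allow this.

1. Controlled-$Z$ gates between two phase states produce an *exactly* maximally entangled state, whatever the phases. The information-theoretic bound therefore needs no probability.
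2. The mixed-state gap follows from the pure-state estimate, by adding white noise and expanding the tensor power.
3. Only polynomially many moments are used, so random polynomials can supply the phases.

Several ingredients come from earlier work. The strategy of a high moment followed by a union bound over circuits is that of [1]. Counting also gives the single-copy gaps of [3], and union bounds for random states appear in [4]. Low [5] and Brandão, Harrow and Horodecki [6] derandomized such arguments with designs, and [6] obtains efficiently preparable states that fool circuits of a fixed polynomial size. Broadbent, Kapshikar and Rochette [7] recently applied this method to tamper detection.

The moments of phase states were computed by Nakata, Koashi and Murao [8], and we repeat the short calculation. Drawing the phases from a function of limited independence follows Brakerski and Shmueli [9]. Our mixed states are locally rotated isotropic states [10]. For the different task of efficient entanglement distillation [11], Utsumi, Rizzo, Takagi and Leone [12] also use a highly entangled component of small weight. Our contribution is the combination of these ingredients into one short proof.

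### A. Complexity-Constrained Channels

We work in the model of [1]. Fix a finite gate set $\mathcal G$ and a gate budget $p=p(n)$. Ancillas in the state $|0\rangle$, discarding, and computational-basis measurements cost nothing. Let $A'$ be a copy of $A$, and call a channel $T:B\to A'$ *admissible* if it can be implemented with at most $p$ gates.

Write $\Omega$ for the projector onto $d_A^{-1/2}\sum_x|x\rangle_A|x\rangle_{A'}$, and set

$$M_T:=(\mathrm{Id}_A\otimes T^*)(\Omega).$$

Thus $d_AM_T$ is the Choi operator of the dual map $T^*$. These operators generate a cone, and its dual cone induces the following order.

**Definition I.1** ([1]). Write $X\le_c Y$ if $\operatorname{Tr}[M_TX]\le\operatorname{Tr}[M_TY]$ for every admissible $T$. The *computational max-divergence* is

$$D^c_{\max}(\rho\|\sigma):=\inf\{\lambda\in\mathbb R:\rho\le_c2^\lambda\sigma\}.$$

For $k$ copies, the systems are $A^k$ and $B^k$. We denote the set of admissible channels $B^k\to A'^k$ by $\mathcal T_{k,p}$. Our argument uses only the size of this set.

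## II. Computational min-entropy

**Definition II.1** ([1]). The *computational min-entropy* of a state $\rho_{AB}$ is

$$H^c_{\min}(A|B)_\rho:=-\inf_{\sigma_B}D^c_{\max}(\rho_{AB}\|I_A\otimes\sigma_B),$$

where $\sigma_B$ ranges over states. Replacing $\le_c$ by the usual operator order defines $H_{\min}(A|B)_\rho$.

The separations rest on the operational form of this entropy.

**Theorem II.2** ([1, Theorem II.2]). *Every state $\rho_{AB}$ satisfies*

$$H^c_{\min}(A|B)_\rho=-\log\Big(d_A\max_T\operatorname{Tr}[M_T\rho]\Big),$$

*where $T$ ranges over admissible channels. Here $\operatorname{Tr}[M_T\rho]=\operatorname{Tr}[\Omega\,(\mathrm{Id}\otimes T)(\rho)]$ is the fidelity with the maximally entangled state that $T$ achieves.*

The proof in [1] uses conic duality and Slater's condition. Section B obtains the formula directly from the definition.

## III. Hiding correlations with random phases

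Let $d=2^{n_A}$ and $\zeta=e^{2\pi i/d}$. We identify $n_A$-bit strings with the elements of the field $\mathbb F_d$ and, in exponents of $\zeta$, with the integers $0,\dots,d-1$.

Fix a positive integer $t$. A *key* is a pair $f,g$ of independent, uniformly random polynomials over $\mathbb F_d$ of degree less than $2t^2$. It defines the states

$$|\psi\rangle:=\frac1d\sum_{x,y}(-1)^{x\cdot y}\,\zeta^{f(x)}\zeta^{g(y)}\,|x\rangle_A|y\rangle_B,\qquad \rho_\varepsilon:=\varepsilon\,\psi+(1-\varepsilon)\frac{I}{d^2}, \tag{III.1}$$

where $x\cdot y$ is the inner product of bit strings and $\psi=|\psi\rangle\langle\psi|$. Every separation follows from the next statement.

**Theorem III.1.** *Let $1\le k\le t$ and $t^2<d$, and fix a gate budget $p$.*

*(i) For every key and every $\varepsilon\in(0,1]$,*

$$H_{\min}(A^k|B^k)_{\rho_\varepsilon^{\otimes k}}\le-k\big(n_A-\log(1/\varepsilon)\big),$$

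*with equality when $\varepsilon=1$.*

*(ii) With probability at least $1-|\mathcal T_{k,p}|\,2^{k-t}$ over the key, every $\varepsilon\in(0,1]$ satisfies*

$$H^c_{\min}(A^k|B^k)_{\rho_\varepsilon^{\otimes k}}\ge k\,n_A-k\log(1+2\varepsilon t^4).$$

The proof is in Sections C.1 and C.2. Since $\log|\mathcal T_{k,p}|$ is polynomial in $n$, $k$ and $p$, a polynomial $t$ suffices.

### A. Pure States

We first take $\varepsilon=1$.

**Theorem III.2.** *Fix polynomially bounded $k=k(n)\ge1$ and $p=p(n)$. There is a polynomial $t(n)$ such that, for all large even $n$ and with probability at least $1-2^{-n}$ over the key,*

$$H_{\min}(A^k|B^k)_{\psi^{\otimes k}}=-k\,n_A,\qquad H^c_{\min}(A^k|B^k)_{\psi^{\otimes k}}\ge k\big(n_A-O(\log n)\big).$$

See Section C.3 for the proof. The lower bound is positive for large $n$, so the theorem implies (I.1). Both entropies always lie in $[-kn_A,kn_A]$, so the gap is almost maximal already for pure states.

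### B. Mixed States

We next take $\varepsilon=2^{-m}$, which absorbs the polynomial factor $2t^4$.

**Theorem III.3.** *Let $k,p,t$ be as in Theorem III.2, and let $m=\omega(\log n)$ be an integer with $m\le n_A$. For all large even $n$ and with probability at least $1-2^{-n}$ over the key, the mixed state $\rho=\rho_{2^{-m}}$ satisfies*

$$H_{\min}(A^k|B^k)_{\rho^{\otimes k}}\le-k\,(n_A-m),\qquad H^c_{\min}(A^k|B^k)_{\rho^{\otimes k}}\ge k\,n_A-\mathrm{negl}(n).$$

This implies (I.2), and is also proved in Section C.3.

The state $\rho$ is within trace distance $2^{-m}$ of the maximally mixed state, so its gap would not survive smoothing. The theorems of [1] concern unsmoothed entropies, but the states in their proofs have two further properties: rank at most $2^m$ and very negative conditional von Neumann entropy. Section D.2 recovers both properties from the same moment bound.

### C. Efficiently Preparable States

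The efficient setting needs no new construction.

**Theorem III.4.** *For fixed polynomially bounded $k$ and $p$, the ensembles of Theorems III.2 and III.3 are efficiently generated. The key consists of $2t^2n$ uniform bits. Given $n$, $m$ and the key, the states can be prepared exactly in polynomial time from fair coins and Hadamard, NOT, CNOT, Toffoli and single-qubit phase gates.*

Section C.4 gives the circuit and shows that compiling it into a finite universal gate set changes the bounds only negligibly. We thus obtain the conclusions of [1, Theorems III.3, E.10 and E.12] without LWE, and with $\mathrm{negl}(n)$ in place of $O(n^{-c})$.

The maximum over channels is taken after the key is drawn. The bounds therefore cover an observer who chooses the channel knowing the whole preparation circuit.

## IV. Discussion and open problems

The separations need only two properties of a random state: that it is maximally entangled, and that its first polynomially many moments have small operator norm. The state (III.1) has the first by construction and the second by counting.

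Cryptography can be avoided because of the order of quantifiers. Both here and in [1, Theorems E.10 and E.12], the budget $p$ is fixed first, and the generator may use more than $p$ gates. An observer with a sufficiently larger polynomial budget can undo our phases and Hadamard gates. If efficient preparation is not required, one family does work against all polynomials (Section D.1).

We do not address whether a single polynomial-time generator can achieve (I.2) against every polynomial budget. Nor does our argument produce an explicit good key. It would be interesting to find one, even for a modest budget.

## References

[1] Á. Yángüez, N. Avidan, J. Kochanowski and T. A. Hahn, *Accessible quantum correlations under complexity constraints*, arXiv:2604.15540 (2026). Numbering refers to the version dated October 1, 2026.

[2] R. König, R. Renner and C. Schaffner, *The operational meaning of min- and max-entropy*, IEEE Trans. Inf. Theory 55, 4337 (2009).

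[3] N. Avidan, T. A. Hahn, J. M. Renes and R. Arnon, *Fully quantum computational entropies*, arXiv:2506.14068 (2025).

[4] D. Gross, S. T. Flammia and J. Eisert, *Most quantum states are too entangled to be useful as computational resources*, Phys. Rev. Lett. 102, 190501 (2009).

[5] R. A. Low, *Large deviation bounds for k-designs*, Proc. R. Soc. A 465, 3289 (2009).

[6] F. G. S. L. Brandão, A. W. Harrow and M. Horodecki, *Local random quantum circuits are approximate polynomial-designs*, Commun. Math. Phys. 346, 397 (2016), arXiv:1208.0692.

[7] A. Broadbent, U. Kapshikar and D. Rochette, *Keyless secrecy against bounded adversaries*, arXiv:2609.12251 (2026).

[8] Y. Nakata, M. Koashi and M. Murao, *Generating a state t-design by diagonal quantum circuits*, New J. Phys. 16, 053043 (2014), arXiv:1311.1128.

[9] Z. Brakerski and O. Shmueli, *(Pseudo) random quantum states with binary phase*, arXiv:1906.10611 (2019).

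[10] M. Horodecki and P. Horodecki, *Reduction criterion of separability and limits for a class of distillation protocols*, Phys. Rev. A 59, 4206 (1999).

[11] L. Leone, J. Rizzo, J. Eisert and S. Jerbi, *Entanglement theory with limited computational resources*, Nat. Phys. 21, 1847 (2025).

[12] T. Utsumi, J. Rizzo, R. Takagi and L. Leone, *Computational entanglement distillation beyond pure states: efficient protocols and fundamental limitations*, arXiv:2610.06787 (2026).

[13] V. Shoup, *New algorithms for finding irreducible polynomials over finite fields*, Math. Comp. 54, 435 (1990).

[14] C. M. Dawson and M. A. Nielsen, *The Solovay–Kitaev algorithm*, Quantum Inf. Comput. 6, 81 (2006).

---

# Supplemental Material

## A. Preliminaries

### A.1. Notation

Logarithms are to base 2, $\|\cdot\|$ is the operator norm, and $[k]=\{1,\dots,k\}$. A function is $\mathrm{negl}(n)$ if it is $o(n^{-c})$ for every $c$. Expectations are over the key.

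The values of a uniformly random polynomial of degree less than $q$ at up to $q$ distinct points of a finite field are independent and uniform. Indeed, the evaluation map is linear, and it is onto by Lagrange interpolation.

### A.2. Counting Channels

The following count is standard, and a version of it appears in [1].

**Lemma A.1.** *For a fixed finite gate set, $\log|\mathcal T_{k,p}|=O\big((kn+p)\log(kn+p)\big)$.*

*Proof.* Suppose each gate acts on at most $\ell$ qubits. Delete every wire that is not an input, not an output and not touched by a gate. At most $w=kn+\ell p$ wires remain, and the gates cut them into at most $w+\ell p$ segments. The channel is determined by the list of gates, the ordered list of output wires, and the set of measured segments. Hence

$$|\mathcal T_{k,p}|\le(1+|\mathcal G|w^\ell)^p\;w^{kn_A}\;2^{w+\ell p}.\qquad\square$$

## B. The operational form of the computational min-entropy

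*Proof of Theorem II.2.* Since $T^*$ is completely positive and unital,

$$M_T\ge0,\qquad \operatorname{tr}_AM_T=T^*(I/d_A)=I_B/d_A. \tag{B.1}$$

So $\operatorname{Tr}[M_T(I\otimes\sigma_B)]=1/d_A$ for every state $\sigma_B$, as noted in [1]. The condition $\rho\le_c2^\lambda I\otimes\sigma_B$ therefore says exactly that $d_A\max_T\operatorname{Tr}[M_T\rho]\le2^\lambda$. Take the least such $\lambda$. $\square$

When the two systems have equal dimension, (B.1) also gives $\operatorname{Tr}M_T=1$. Each $M_T$ below is thus a density operator.

## C. Separations between computational and information-theoretic min-entropy

### C.1. Moments of the Ensemble

**Lemma C.1.** *If $1\le j\le t^2<d$, then $\|\mathbb E\,\psi^{\otimes j}\|\le(j!)^2/d^{2j}$.*

*Proof.* Let $|\phi_f\rangle=d^{-1/2}\sum_x\zeta^{f(x)}|x\rangle$. Then $|\psi\rangle=V(|\phi_f\rangle\otimes|\phi_g\rangle)$, where the unitary $V|x,y\rangle=(-1)^{x\cdot y}|x,y\rangle$ does not depend on the key. Since $f$ and $g$ are independent and identically distributed,

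$$\|\mathbb E\,\psi^{\otimes j}\|=\|\mathbb E\,\phi_f^{\otimes j}\|^2.$$

For $u,v\in\mathbb F_d^{\,j}$, the $(u,v)$ entry of $\mathbb E\,\phi_f^{\otimes j}$ is

$$d^{-j}\;\mathbb E\prod_{z\in\mathbb F_d}\zeta^{\nu_zf(z)},$$

where $\nu_z$ is the number of occurrences of $z$ in $u$ minus the number in $v$. At most $2j\le2t^2$ points have $\nu_z\ne0$, so the values of $f$ at these points are independent and uniform. As $|\nu_z|\le j<d$, the entry vanishes unless every $\nu_z$ is zero, that is, unless $v$ is a rearrangement of $u$.

Each row therefore has at most $j!$ nonzero entries, all equal to $d^{-j}$. The norm of a Hermitian matrix is at most its largest absolute row sum, so $\|\mathbb E\,\phi_f^{\otimes j}\|\le j!/d^j$. $\square$

### C.2. Proof of Theorem III.1

*(i)* The coefficient matrix of $|\psi\rangle$ is $d^{-1/2}$ times a unitary, namely the Hadamard transform multiplied on both sides by diagonal phase matrices. Hence $\operatorname{tr}_A\psi=I/d$.

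Suppose $\rho_\varepsilon^{\otimes k}\le2^\lambda I\otimes\sigma$ for a state $\sigma$ on $B^k$. Taking the trace against $\psi^{\otimes k}$ gives $\varepsilon^k\le2^\lambda d^{-k}$, which is the claimed bound. For $\varepsilon=1$ it is attained, because $\psi^{\otimes k}\le d^k\,I\otimes(I/d^k)$.

*(ii)* For $T\in\mathcal T_{k,p}$ and a set $S\subseteq[k]$ of size $s$, let $M_{T,S}$ be the marginal of the density operator $M_T$ on the copies of $AB$ indexed by $S$. Put

$$X_{T,S}:=\operatorname{Tr}[M_{T,S}\,\psi^{\otimes s}],$$

so that $X_{T,\emptyset}=1$. For $s\ge1$ we have $st\le t^2$. Since $M_{T,S}^{\otimes t}$ is a density operator, Lemma C.1 gives

$$\mathbb E\,X_{T,S}^{\,t}=\operatorname{Tr}\big[M_{T,S}^{\otimes t}\;\mathbb E\,\psi^{\otimes st}\big]\le\frac{((st)!)^2}{d^{2st}}\le\Big(\frac{t^4}{d^2}\Big)^{st}.$$

By Markov's inequality, the bound

$$X_{T,S}\le(2t^4/d^2)^{|S|} \tag{C.1}$$

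fails with probability at most $2^{-st}\le2^{-t}$. It always holds for $S=\emptyset$. So it holds for all $T$ and $S$ at once with probability at least $1-|\mathcal T_{k,p}|\,2^{k-t}$.

On this event, use $0\le\rho_\varepsilon\le\varepsilon\psi+I/d^2$ and expand the tensor power:

$$\operatorname{Tr}[M_T\,\rho_\varepsilon^{\otimes k}]\le\sum_{S\subseteq[k]}\frac{\varepsilon^{|S|}\,X_{T,S}}{d^{2(k-|S|)}}\le\frac1{d^{2k}}\sum_{S\subseteq[k]}(2\varepsilon t^4)^{|S|}=\frac{(1+2\varepsilon t^4)^k}{d^{2k}}.$$

Since $A^k$ has dimension $d^k$, Theorem II.2 turns this into the claim. $\square$

### C.3. Separations for Pure and Mixed States

*Proof of Theorems III.2 and III.3.* By Lemma A.1 there is an integer polynomial $t(n)\ge\log|\mathcal T_{k,p}|+k+n$. For large $n$ we have $t^2<d$, so Theorem III.1 applies, with failure probability at most $2^{-n}$.

For $\varepsilon=1$, part (i) gives $H_{\min}=-kn_A$, and the loss in part (ii) is $k\log(1+2t^4)=O(k\log n)$.

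For $\varepsilon=2^{-m}$, part (i) gives $H_{\min}\le-k(n_A-m)$, and the loss in part (ii) is at most $3kt^42^{-m}=\mathrm{negl}(n)$. $\square$

### C.4. The Efficient Setting

*Proof of Theorem III.4.* The key consists of $4t^2$ field elements of $n/2$ bits each. An irreducible polynomial of degree $n_A$ over $\mathbb F_2$ can be found deterministically in time $\mathrm{poly}(n_A)$ [13]. So $f$ and $g$ can be evaluated by efficiently constructible reversible circuits of polynomial size.

To prepare $|\phi_f\rangle$, create the uniform superposition over $x$ and compute $f(x)$ into work qubits. Apply $\operatorname{diag}(1,\zeta^{2^b})$ to bit $b$ of the result, for $b=0,\dots,n_A-1$, and then uncompute. Prepare $|\phi_g\rangle$ in the same way. Applying $V$, which consists of $n_A$ controlled-$Z$ gates, gives $|\psi\rangle$.

To prepare $\rho_{2^{-m}}$, toss $m$ coins. Output $\psi$ if all show heads, and a uniformly random basis state otherwise. $\square$

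**Remark C.2** (Finite gate sets). Fix a finite universal gate set closed under inverses. By the Solovay–Kitaev theorem [14], each gate above can be approximated to error $\delta$, up to a global phase, by $\mathrm{polylog}(1/\delta)$ gates from this set, found in time $\mathrm{polylog}(1/\delta)$. In polynomial time we thus obtain a state $\tilde\psi$ with $\|\tilde\psi-\psi\|_1\le d^{-2}=2^{-n}$. It can be made exactly pure by measuring the work qubits and restarting in the exponentially unlikely event that they are not all zero.

The state $\tilde\rho_\varepsilon=\varepsilon\tilde\psi+(1-\varepsilon)I/d^2$ then satisfies

$$\tilde\rho_\varepsilon\le\varepsilon\psi+I/d^2,\qquad \operatorname{Tr}[\psi\tilde\rho_\varepsilon]\ge\varepsilon(1-2^{-n}).$$

By the proof in Section C.2, part (ii) of Theorem III.1 holds unchanged for $\tilde\rho_\varepsilon$, and part (i) holds up to $O(k2^{-n})$.

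## D. Complements

Theorems III.1–III.4 do not depend on this section. Throughout, $m=\omega(\log n)$ is an integer with $m\le n_A$.

### D.1. One Family for All Polynomials

If efficient preparation is not required, the states can be chosen independently of $k$ and $p$. Take $t=\lfloor2^{m/8}\rfloor$ and $P=\lfloor t^{1/3}\rfloor$. Both are superpolynomial in $n$, and $t^2<d$.

Apply Theorem III.1 with budget $P$ to each $k\le P$. By Lemma A.1, the total failure probability is at most $2^{O(P^2\log P)-t}$, which tends to zero. Lowering the budget can only increase $H^c_{\min}$. For each large even $n$, a single key therefore gives

$$H^c_{\min}(A^k|B^k)_{\psi^{\otimes k}}\ge k\,(n_A-m/2-2),\qquad H^c_{\min}(A^k|B^k)_{\rho_{2^{-m}}^{\otimes k}}\ge k\,n_A-3k\,2^{-m/2}$$

for all $k,p\le P$. Together with Theorem III.1(i), this yields (I.1) and (I.2) for all polynomials $k$ and $p$ at once.

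### D.2. Mixed States of Low Rank

Let $f,g$ now be independent uniform polynomials of degree less than $2t^2$ over $\mathbb F_{2^{m+n_A}}$. For $a\in\{0,1\}^m$, let $f_a(x)$ and $g_a(x)$ be the first $n_A$ bits of $f(a,x)$ and $g(a,x)$. Let $\psi_a$ be the pure state (III.1) built from $f_a$ and $g_a$, and set

$$\tau:=2^{-m}\sum_a\psi_a.$$

**Theorem D.1.** *Let $1\le k\le t$ and $t^2<d$, and fix a gate budget $p$. For every key, $\tau$ has rank at most $2^m$, and both the conditional min-entropy and the conditional von Neumann entropy of $\tau^{\otimes k}$ are at most $-k(n_A-m)$. With probability at least $1-2^{-n}$,*

$$H^c_{\min}(A^k|B^k)_{\tau^{\otimes k}}\ge k\,n_A-k\log(1+t^62^{-m})-\frac{n+\log|\mathcal T_{k,p}|}{t}.$$

*Proof.* The rank bound is immediate. Together with $\operatorname{tr}_A\tau=I/d$, it gives the von Neumann bound. Since $\tau\ge2^{-m}\psi_a$, the min-entropy bound follows as in Theorem III.1(i).

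Let $N=kt\le t^2$. The operator $\tau^{\otimes N}$ is the average of $\psi_{a_1}\otimes\dots\otimes\psi_{a_N}$ over independent uniform labels $a_i$. Fix the labels, and let $N_b$ be the number equal to $b$. Each matrix entry of this product involves at most $2N$ values of $f$ and at most $2N$ values of $g$, all independent. Its mean over the key is therefore $\bigotimes_b\mathbb E\,\psi^{\otimes N_b}$, up to the order of the factors. By Lemma C.1, this mean has norm at most

$$d^{-2N}\prod_b(N_b!)^2=d^{-2N}\prod_{i=1}^Nr_i^2,\qquad r_i:=|\{l\le i:a_l=a_i\}|.$$

Given $a_1,\dots,a_{i-1}$, we have $r_i=1$ except with probability at most $N2^{-m}$, and always $r_i\le N$. The conditional mean of $r_i^2$ is thus at most $1+t^62^{-m}$. Averaging over the labels one at a time gives

$$\mathbb E\sum_{T\in\mathcal T_{k,p}}\operatorname{Tr}[M_T\tau^{\otimes k}]^t\le|\mathcal T_{k,p}|\;\|\mathbb E\,\tau^{\otimes N}\|\le|\mathcal T_{k,p}|\Big(\frac{1+t^62^{-m}}{d^2}\Big)^{kt}.$$

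By Markov's inequality, with probability at least $1-2^{-n}$ the sum, and hence each of its terms, is at most $2^n$ times the right-hand side. Take $t$-th roots and apply Theorem II.2. $\square$

Let $k$ and $p$ be polynomially bounded. The choice $t=\lfloor2^{m/12}\rfloor$ makes the error in Theorem D.1 negligible. A polynomial $t\ge n^c(n+k+\log|\mathcal T_{k,p}|)$ makes it $O(n^{-c})$, and $\tau$ is then prepared efficiently by sampling $a$ and preparing $\psi_a$. These match the two error terms of [1], again with no hardness assumption.
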